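# The Critical Precision of Nearly-Optimal Dynamic Programming

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Logistic dynamic programming replaces the maximum in the Bellman equation by an average under logistic choice probabilities. We determine how precise choice can be before this equation ceases to have a unique solution. Let $R$ be the precision times the range of the reward function, with values expressed per period. There is a constant $\kappa\approx3.1427$, defined by a differential equation, such that every discounted problem with $R\le\kappa$ has exactly one solution, which value iteration finds. The constant is best possible. For each $R>\kappa$, given enough actions and a discount factor close enough to one, finite deterministic problems can have several solutions, and solving them approximately is PPAD-hard. With a continuum of actions, multiplicity can persist at every higher precision.

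Keywords: dynamic programming, logistic choice, uniqueness, computational complexity

JEL Classifications: C61, C62, C63

## 1. Introduction.

Stahl (2015) studies a decision maker (DM) who makes logistic errors and correctly anticipates her future errors. He proves that the resulting Bellman equation has a solution. He also argues that the solution is unique when the precision of choice is very low or very high. For intermediate precision, he leaves open both uniqueness and the convergence of iterative methods.

It is now known that solutions can be multiple. Littman (1996) observed that logistic averaging can expand distances, and Asadi and Littman (2017) gave an example with two fixed points. Their example does not locate the precision at which multiplicity begins.

We locate it exactly, in the worst case over all problems. Let $R$ be the precision times the range of the reward function. The usual sup-norm contraction argument covers all discount factors only when $R\le1$. We define a constant $\kappa\approx3.1427$ and prove three results.

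1. If $R\le\kappa$, the solution is unique, whatever the states, actions, transitions and discount factor. Value iteration started in the range of the rewards converges geometrically (Theorem 1).
2. For each $R>\kappa$, both conclusions fail in some finite deterministic problems with enough actions and a discount factor near one. Solving such problems to a fixed small accuracy is PPAD-hard (Theorems 2 and 4).
3. For each $R_0>\kappa$, one problem with a continuum of actions satisfies all of Stahl's assumptions and has several solutions at every $R\ge R_0$ (Theorem 3). Thus his claim of uniqueness at high precision, although correct for finite problems, is false in general.

Earlier positive results are of a different kind. Perkins and Precup (2002) prove convergence of a form of policy iteration when the choice rule has a small enough Lipschitz constant, the bound depending on the problem. Song, Parr and Carin (2019) bound the distance between logistic and exact values. Lu et al. (2026) prove uniqueness for finite average-reward problems under an identification condition, which holds when the transition distributions overlap enough. Wang (2026) finds a sharp threshold for logit systems whose payoffs are affine in the choice probabilities, as continuation values generally are not.

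Our uniqueness proof measures a perturbation against a weight that depends on the value being perturbed. This device is familiar from contraction analysis (Lohmiller and Slotine, 1998) and from spin systems (Li, Lu and Yin, 2013). For the converse we borrow from Burkholder (1984) the idea that the extremal function over all finite trees must itself satisfy the inequality required of a weight. The main new step is to find the optimal weight for the logistic Bellman equation.

## 2. The Framework.

Let $\Omega$ and $A$ be measurable spaces of states and actions. The actions feasible at $\omega$ carry a finite nonzero measure $\mu_\omega$, which depends measurably on $\omega$. For finite action sets it is counting measure. A problem consists of a bounded measurable reward $r(a,\omega)$, a transition kernel $f(dz\mid a,\omega)$, and a discount factor $\beta\in[0,1)$.

Given a precision $\nu>0$ and a bounded measurable $u$, put

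$$p(da\mid\omega,u)=\frac{e^{\nu u(a,\omega)}\mu_\omega(da)}{\int e^{\nu u(b,\omega)}\mu_\omega(db)},\qquad U(\omega,u)=\int u(a,\omega)\,p(da\mid\omega,u),\tag{1}$$

$$T(u)(a,\omega)=(1-\beta)r(a,\omega)+\beta\int U(z,u)\,f(dz\mid a,\omega).\tag{2}$$

A *logistic solution* is the rule $p(\cdot\mid\cdot,u)$ generated by a bounded fixed point $u$ of $T$. Distinct fixed points generate distinct rules, because eq(2) is a contraction once $p$ is held fixed.

Define

$$R=\nu\,(\sup r-\inf r),$$

and let $Y$ be the set of measurable functions with values in $[\inf r,\sup r]$, under the sup norm. Since $U$ is an average, $T$ maps $Y$ into itself and every bounded fixed point lies in $Y$.

Adding a constant to both $r$ and $u$ changes nothing. Neither does multiplying both by $\nu$ and setting the precision to one. In the proofs we therefore use *scaled units*, in which the precision is one and $0\le r\le R$, unless stated otherwise.

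If $u$ varies with a parameter, differentiating eq(1) in these units gives

$$\dot U=\int(1+u-U)\,\dot u\;dp.\tag{3}$$

The coefficients $1+u-U$ have mean one. When $R\le1$ they are nonnegative, so $T$ is a contraction. When $R>1$ they can be negative: improving a bad action can hurt the DM, because she then takes it more often.

## 3. The Critical Precision.

Let $m_0$ be the root of $(m_0-1)e^{m_0}=1$, so that $1.278<m_0<1.279$. Let $D(y)$ solve

$$D'=\frac{D-y}{D(1-y)},\qquad D(0)=m_0.\tag{4}$$

For $D>1$ and $0\le y<1$, the right side lies between $1$ and $1/(1-y)$. Hence the solution exists on $[0,1)$, and there is a unique $y_1$ with $D(y_1)=2$.

**Definition 1.** The *critical precision* is

$$\kappa=5+y_1-\frac1{1-y_1}.\tag{5}$$

Numerical integration gives $y_1\approx0.59167$ and $\kappa\approx3.1427$, slightly more than $\pi$. The only numerical information about $\kappa$ that the proofs use is in Lemma 1.

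Put

$$m_1=y_1+2,\qquad S(y)=e^{-y}(1-y)(D(y)-1)^2,\qquad S_1=S(y_1).$$

Each $m\in[m_0,m_1]$ equals $y+D(y)$ for exactly one $y\in[0,y_1]$. Using this parameterization, define the *weight*

$$w(m)=\begin{cases}me^{-m},&0\le m\le m_0,\\ e^{-y}\,[D(D-1)(1-y)-y],&m_0\le m\le m_1,\\ S_1(\kappa-m),&m_1\le m\le\kappa.\end{cases}\tag{6}$$

**Lemma 1.** We have $0.58<y_1<0.6$ and $3.1<\kappa<3.2$. The weight is concave and continuously differentiable. It vanishes at $0$ and $\kappa$, is positive in between, and attains its maximum $1/e$ at $1$. For $m=y+D(y)\in[m_0,m_1]$,

$$-w'(m)=S(y)=\Big(1-\frac1D\Big)[w(m)+w(y)].\tag{7}$$

PROOF: The function $g=D-y$ is nondecreasing, and $D'=g/[(g+y)(1-y)]$ is increasing in $g$. Let

$$I(a,y)=\int_0^y\frac{a\,dt}{(a+t)(1-t)}=\frac a{1+a}\ln\frac{a+y}{a(1-y)}.$$

Then $D(0.6)\ge1.278+I(1.278,0.6)>2$. For $a\ge1$, the difference $I(a,y)-y$ increases with $y$. So if $y\le0.58$ and $g\le1.42$ on $[0,y]$, then

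$$g(y)\le1.279+I(1.42,0.58)-0.58<1.41.$$

By continuity, $g<1.41$ throughout $[0,0.58]$, and $D(0.58)<2$. This proves the bounds on $y_1$, and eq(5) gives those on $\kappa$.

Write $\hat w(y)$ for the middle expression in eq(6). Differentiating and using eq(4),

$$e^y\,[\hat w'+(1+D')S]=D^2(1-y)D'-D(D-y)=0.$$

Since $dm/dy=1+D'$, this is the first equality in eq(7). The second follows from

$$w(m)+w(y)=e^{-y}(1-y)D(D-1)=D(D-1)\,w'(y).\tag{8}$$

The first piece of $w$ is concave because $m_0<2$. The second is concave because

$$\frac{S'}S=\frac{(2-D)\,[2D-y(D+1)]}{D(D-1)(1-y)}\ge0.$$

At $m_0$, both adjoining pieces have value $m_0(m_0-1)$ and slope $-(m_0-1)^2$. At $m_1$, both have value $e^{-y_1}(2-3y_1)$ and slope $-S_1$. The remaining claims follow. Q.E.D.

**Lemma 2.** For all $m,x\in[0,\kappa]$, with $d=x-m$,

$$|1+d|\,w(x)\le(1+d)\,w(m)+d\,w'(m).\tag{9}$$

If $m\ge1$ and $d\ge-1$, the right side exceeds the left by at least $|w'(m)|d^2$.

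PROOF: Note that for $m\le m_0$ the right side equals $xe^{-m}$.

*Case 1: $m\ge1$ and $d\ge-1$.* Multiply the tangent inequality $w(x)\le w(m)+dw'(m)$ by $1+d$, and use $w'(m)\le0$.

*Case 2: $d<-1$.* Put $k=m-x>1$. Then eq(9) is equivalent to

$$\Big(1-\frac1k\Big)[w(m)+w(x)]\le-w'(m).\tag{10}$$

If $m\le m_0$, the left side of eq(9) is $(k-1)e^k\,xe^{-m}$. This is at most $xe^{-m}$, since $k\le m_0$.

If $m=y+D(y)\in[m_0,m_1]$, regard the left side of eq(10) as a function of $x\in[0,m-1)$. It is a product of two positive concave functions, so its logarithm is concave. By eq(8), its logarithmic derivative at $x=y$ is

$$-\frac1{D(D-1)}+\frac{w'(y)}{w(m)+w(y)}=0.$$

It is therefore maximized at $x=y$, where eq(7) gives equality in eq(10).

If $m\ge m_1$, use $w'(y_1)=S_1$ and $w(m_1)+w(y_1)=2S_1$. By concavity,

$$w(m)+w(x)\le2S_1-S_1(m-m_1)+S_1(x-y_1)=S_1(4-k).$$

Since $(1-1/k)(4-k)=1-(k-2)^2/k\le1$, eq(10) follows.

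*Case 3: $m<1$.* The preceding cases, applied with $x=0$, give $(1-s)w(s)-sw'(s)\ge0$ for $s\ge1$. Thus $w(s)e^s/s$ is nonincreasing on $[1,\kappa]$, and $w(s)\le se^{-s}$ on all of $[0,\kappa]$. As $0<1+d\le e^d$, the left side of eq(9) is at most $e^dxe^{-x}=xe^{-m}$. Q.E.D.

## 4. Uniqueness of the Fixed Point.

The weight vanishes at its endpoints. To cover the boundary case $R=\kappa$, we raise it slightly and show that the cost of doing so is of second order.

**Lemma 3.** Let $X$ be a random variable in $[0,\kappa]$ with mean $m$, and let $\varepsilon\ge0$. Then

$$E\big[\,|1+X-m|\,(w(X)+\varepsilon)\big]\le w(m)+\varepsilon+8\varepsilon^2.$$

PROOF: Put $d=X-m$, with positive and negative parts $d_+$ and $d_-$. If $m\le1$, then $E|1+d|=1$, and it suffices to take expectations in eq(9).

Suppose $m>1$, and let $q=Ed_+=Ed_-$. Lemma 2 and $E(d_+^2)\ge q^2$ give

$$E[\,|1+d|\,w(X)]\le w(m)-|w'(m)|q^2.$$

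Because $d_-\le m$,

$$E|1+d|=1+2E(d_--1)_+\le1+2(1-1/m)q.$$

Add $\varepsilon$ times the second inequality to the first, and maximize over $q$. The result is the bound

$$w(m)+\varepsilon+\varepsilon^2\,\frac{(1-1/m)^2}{|w'(m)|}.$$

For $m\le m_0$, the fraction equals $(m-1)e^m/m^2\le1$. For $m\ge m_0$, its numerator is below $1/2$ since $m<3.2$, and its denominator is at least $(m_0-1)^2>1/16$. Q.E.D.

**Theorem 1.** If $R\le\kappa$, there is exactly one logistic solution. For all $u,u'\in Y$ and $n\ge0$,

$$\|T^nu-T^nu'\|\le\frac8{1-\beta}\Big(1-\frac{(1-\beta)^2}{16}\Big)^n\|u-u'\|.\tag{11}$$

If $R<\kappa$, there is also a $\gamma\in(0,1]$, depending only on $R$, such that

$$\|T^nu-T^nu'\|\le\gamma^{-1}\big(1-\gamma(1-\beta)\big)^n\|u-u'\|.\tag{12}$$

PROOF: Consider a pointwise differentiable path $u_t$ in $Y$ with $|\dot u_t|\le C[w(u_t)+\varepsilon]$ everywhere. This bound justifies differentiation under the integrals in eqs(1-2). By eq(3) and Lemma 3,

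$$|\dot U|\le C[w(U)+\varepsilon+8\varepsilon^2].$$

Concavity of $w$ gives

$$w(Tu_t)\ge(1-\beta)w(r)+\beta\int w(U(z,u_t))\,f(dz\mid a,\omega).$$

Therefore

$$\Big|\frac d{dt}Tu_t\Big|\le C\big[w(Tu_t)-(1-\beta)w(r)+\beta\varepsilon+8\varepsilon^2\big].\tag{13}$$

Take $\varepsilon=(1-\beta)/16$. Then $\beta\varepsilon+8\varepsilon^2=\varepsilon-(1-\beta)^2/32$, and $w+\varepsilon<1/2$. So the right side of eq(13) is at most $\lambda C[w(Tu_t)+\varepsilon]$, where $\lambda=1-(1-\beta)^2/16$.

Start with the segment $u_t=(1-t)u+tu'$ and $C=\|u-u'\|/\varepsilon$. By induction, $|dT^nu_t/dt|\le\lambda^nC/2$. Integrating over $t$ gives eq(11). Hence an iterate of $T$ is a contraction on the complete space $Y$, and $T$ has exactly one fixed point there.

If $R<\kappa$, shift the rewards into $[(\kappa-R)/2,(\kappa+R)/2]$. Let $\gamma/e$ be the minimum of $w$ on this interval. Then $w(r)\ge\gamma w(Tu_t)$, and the same argument with $\varepsilon=0$ gives eq(12). Q.E.D.

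## 5. Multiplicity of Fixed Points.

We now show that $\kappa$ cannot be increased, even within a narrow class of problems.

**Definition 2.** A problem is *simple* if it has finitely many states, the same finite number $N$ of actions in each state, deterministic transitions, and rewards in $\{0,1\}$ that depend only on the state.

Throughout sections 5 and 6, fix $R>\kappa$ and put $c=R/2$. A simple problem at precision $\nu=R$ has scaled rewards in $\{0,R\}$. Write

$$L(x_1,\dots,x_n)=\frac{\sum_ix_ie^{x_i}}{\sum_ie^{x_i}},$$

and let $\omega_i$ be the successor of $\omega$ under action $i$. Through $V=U(\cdot,u)$, the fixed points of $T$ correspond one-to-one to the solutions of

$$V(\omega)=(1-\beta)r(\omega)+L\big(\beta V(\omega_1),\dots,\beta V(\omega_N)\big).\tag{14}$$

### 5.1. Amplification in Decision Trees.

A *tree* is a function $[0,R]^k\to[0,R]$ obtained from the coordinate functions by finitely many operations of two kinds:

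- *Waiting:* from $F$, form $(1-\theta)b+\theta F$, where $b\in\{0,R\}$ and $\theta\in[0,1]$.
- *Choosing:* from $F_1,\dots,F_n$, form $L(F_1,\dots,F_n)$.

Trees are smooth, and compositions of trees are trees. A wait with $b=0$ followed by one with $b=R$ produces any nondecreasing affine map of $[0,R]$ into itself. In particular, constants are trees.

**Lemma 4.** There are one-variable trees $G$ and $H$ with $G(c)=H(c)=c$, $G'(c)>1$ and $H'(c)<0$.

PROOF: Let $H_0(s)=L(s,R,\dots,R)$. Since $R>c+1$, enough copies of $R$ give $H_0(c)>c+1$. Then $H_0'(c)<0$ by eq(3). Take $H=cH_0/H_0(c)$.

Suppose that no $G$ exists. Then every one-variable tree fixing $c$ has slope at most $1$ there. Composing with $H$ shows that its slope is also at least $-1/|H'(c)|$. We will deduce that $R\le\kappa$.

*Step 1: an extremal function.* For a two-variable tree $F$, let $\sigma(F)=\partial_1F(c,c)-\partial_2F(c,c)$. Exchanging the variables reverses the sign of $\sigma$ and preserves $F(c,c)$. For $0<m<R$, define

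$$v(m)=\sup\{\sigma(F):F(c,c)=m\}\in[0,\infty].$$

The first coordinate function gives $v(c)\ge1$. Holding either variable at $c$ produces a one-variable tree, so the slope bounds give $v(c)<\infty$.

By waiting, $v((1-\theta)b+\theta m)\ge\theta v(m)$ for $b\in\{0,R\}$ and $0<\theta\le1$. Thus $v(m)/m$ is nonincreasing and $v(m)/(R-m)$ is nondecreasing. It follows that $v$ is finite, positive and locally Lipschitz. Wherever it is differentiable,

$$-\frac{v'(m)}{v(m)}\le\frac1{R-m}.\tag{15}$$

*Step 2: $v$ satisfies eq(9).* Let $x,m\in(0,R)$ and $d=x-m$. Form a choice among one tree with value $x$ at $(c,c)$ and $n$ copies of a tree with value $m$. The first is chosen with probability $q=e^d/(n+e^d)$, and the value of the choice is $m+qd$. Apply eq(3), exchange variables in the first tree if necessary, and take suprema. For large $n$,

$$v(m+qd)\ge q\,|1+(1-q)d|\,v(x)+(1-q)(1-qd)\,v(m).$$

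Subtract $v(m)$, divide by $q$, and let $n\to\infty$. At every point $m$ of differentiability, and for every $x\in(0,R)$,

$$|1+d|\,v(x)\le(1+d)\,v(m)+d\,v'(m).\tag{16}$$

*Step 3: comparison with $w$.* Eqs(15-16) are homogeneous in $v$, so rescale $v$ to make $v(m_0)=w(m_0)$. Replacing the left side of eq(16) by zero and letting $x\downarrow0$ gives $(1-m)v(m)-mv'(m)\ge0$. Hence $v(m)e^m/m$ is nonincreasing, and $v\ge w$ on $(0,m_0]$.

For almost every $m=y+D(y)\in(m_0,m_1)$, eq(16) with $x=y$ now gives

$$-v'(m)\ge\Big(1-\frac1D\Big)[v(m)+w(y)].\tag{17}$$

Together with eq(7), this yields $(v-w)'\le-(1-1/D)(v-w)$ almost everywhere. Since $v-w$ vanishes at $m_0$, an integrating factor shows that $v\le w$ on $[m_0,m_1]$. By eqs(15), (17) and (7),

$$\frac1{R-m}\ge\Big(1-\frac1D\Big)\Big[1+\frac{w(y)}{v(m)}\Big]\ge\Big(1-\frac1D\Big)\Big[1+\frac{w(y)}{w(m)}\Big]=-\frac{w'(m)}{w(m)}.$$

As $m\uparrow m_1$, the last term tends to $1/(\kappa-m_1)$. Hence $R\le\kappa$, a contradiction. Q.E.D.

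### 5.2. From Trees to Stationary Problems.

A *module* is a finite acyclic piece of a simple problem. It has an entry state and some terminal *exits*, whose values are supplied from outside.

**Lemma 5.** For any finite collection of trees there are constants $N$ and $C$ with the following property. For each $\beta\in(0,1)$, each tree $F$ in the collection has a module with $N$ actions per state and one exit per variable, such that

$$|V(\text{entry})-F(V(\text{exits}))|\le C(1-\beta)$$

whenever $V$ takes values in $[0,R]$ and satisfies eq(14) to within $(1-\beta)^2$ at all non-exit states. The entry is not an exit.

PROOF: Let $N$ be a common multiple of the numbers of alternatives in all the choosing operations. We use induction on the construction of $F$. A coordinate function is represented by its exit, with $C=0$.

For a wait with parameters $(b,\theta)$, choose $j\ge1$ with $|\beta^j-\theta|\le1-\beta$. This is possible because successive powers of $\beta$ differ by at most $1-\beta$ and tend to zero. Precede the module by a chain of $j$ states with reward $b$, in which every action leads to the next state. The discounted errors along the chain total at most $1-\beta$. So $C$ increases by at most $R+1$.

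For a choice among $n$ trees, add a state with reward $0$, from which $N/n$ actions lead to each of the $n$ entries. By eq(3), $L$ has sup-norm Lipschitz constant at most $1+R$ on $[0,R]^n$. So $C$ may be replaced by $1+(1+R)(C+R)$.

A final wait with $\theta=1$ ensures that the entry is not an exit. Q.E.D.

**Theorem 2.** For every $\nu>\kappa$ there are $N$ and $\beta_0<1$ such that, for each $\beta\in[\beta_0,1)$:

(a) Some simple problem with $N$ actions has at least three logistic solutions. This remains true after any sufficiently small change in its state rewards.

(b) In some simple problem with $N$ actions, $T$ has a cycle of period two in $Y$.

PROOF: Take $R=\nu$ and $G$ from Lemma 4. For small $\delta>0$,

$$G(c-\delta)<c-\delta,\qquad G(c+\delta)>c+\delta.\tag{18}$$

Give the exit of the module for $G$ a real value $s$. Let $\Psi(s)$ be the entry value obtained from eq(14) by backward induction. By Lemma 5, $\Psi$ also satisfies eq(18) when $\beta$ is close to one. Since $L$ is an average, $\Psi(s)>s$ when $s$ is below all rewards, and $\Psi(s)<s$ when $s$ is above all rewards. Thus $\Psi$ has at least three fixed points.

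Now identify the exit with the entry. Each fixed point of $\Psi$ gives a different solution of eq(14). As $\Psi(c\pm\delta)$ is continuous in the rewards, the argument survives small changes in them. This proves (a).

For (b), take distinct fixed points $u_0,u_1$ of this problem. Append to the state a clock $j\in\{0,1\}$ that alternates each period. Then $T$ maps the function $u(a,\omega,j)=u_j(a,\omega)$ to $u_{1-j}(a,\omega)$, and back. Q.E.D.

### 5.3. High Precision.

**Theorem 3.** For every $\nu_0>\kappa$ there is one problem that has at least three logistic solutions at every precision $\nu\ge\nu_0$. Its state space is finite, and its action space is $\{1,\dots,N\}\times[0,1]$ with counting measure times Lebesgue measure. Transitions are deterministic and do not depend on the second action coordinate. Rewards lie in $[0,1]$ and are polynomial in that coordinate.

These spaces are compact, the reward is continuous, and the transition law is locally constant. The problem therefore satisfies the hypotheses of Stahl's existence theorem.

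PROOF: Put $R=\nu_0$. Choose a large integer $n$, set $\beta=1-1/(nR)$, and take the problem in Theorem 2(a). Let $r_0(\omega)\in\{0,1\}$ be its unscaled reward. There is an $\eta>0$ such that eq(14) has at least three solutions whenever the scaled state reward is within $\eta$ of $Rr_0$, up to an additive constant. We form several copies of this problem, with actions $(i,t)$ and transitions determined by $i$.

In the first copy, the reward is $1-(1-r_0(\omega))t^n$. Action values are additively separable in $i$ and $t$, so these coordinates are independent under logistic choice. Put $s=\nu(1-\beta)$. In a state with $r_0=0$, integration by parts shows that the mean of $st^n$ is

$$M(s)=\frac{\int_0^1st^ne^{-st^n}dt}{\int_0^1e^{-st^n}dt}=\frac1n\left(1-\frac{e^{-s}}{\int_0^1e^{-st^n}dt}\right).$$

This tends to $1/n=(1-\beta)R$ as $\nu\to\infty$. The state values, multiplied by $\nu$, satisfy eq(14) with state reward

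$$\nu-\frac{M(s)}{1-\beta}+\frac{M(s)}{1-\beta}\,r_0(\omega).$$

Apart from the constant term, this converges to $Rr_0$. So the first copy has at least three solutions for all $\nu$ above some $\nu_1$.

Next let $\zeta=1+\eta/R$. A copy with reward $\zeta^{-j}r_0$ has at least three solutions when $R\zeta^j\le\nu\le R\zeta^{j+1}$. Finitely many such copies, with $j\ge0$, cover $[R,\nu_1]$.

Take the disjoint union of all these copies. Each has a solution at every precision, by Brouwer's theorem applied to its state values. At every $\nu\ge R$, at least one copy has three or more. Q.E.D.

For a fixed problem with finitely many states and actions, high precision does restore uniqueness. To see this in the original units, let $u^\circ$ be the exactly optimal action values, and put

$$\ell(a,z)=\max_bu^\circ(b,z)-u^\circ(a,z),\qquad h=\nu(u-u^\circ).$$

The fixed point equation becomes

$$h(a,\omega)=\beta\sum_zf(z\mid a,\omega)\,L\big(h(\cdot,z)-\nu\ell(\cdot,z)\big).$$

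With at most $N$ actions, $0\le\max x-L(x)\le\ln N$, so every solution has $\|h\|\le\beta\ln N/(1-\beta)$. As $\nu\to\infty$, the right side and its derivative converge, uniformly on bounded sets, to those of the map that retains only optimal actions. That map sends $h$ to a vector of norm at most $\beta\|h\|$, so all solutions tend to zero. Its derivative at zero has norm $\beta$. For large $\nu$, all solutions therefore lie in a ball on which the right side has Lipschitz constant below one.

## 6. Computational Complexity.

PPAD is the class of search problems for which computing a Nash equilibrium is complete. We use the following problem, called *Pure-Circuit*.

An instance is a finite set of nodes and gates, with each node the output of exactly one gate. Cycles are allowed. The task is to label the nodes with $0$, $1$ or $\perp$, subject to two rules.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
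- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Deligkas et al. (2022, Theorem 2.1) prove that Pure-Circuit is PPAD-complete. To build its gates, we turn the amplifier of Lemma 4 into a switch.

**Lemma 6.** There are levels $0\le c_0<c_1\le R$ with the following property. For all $\tau\in[0,R]$ and $\delta,\eta>0$, there are trees $K^+,K^-:[0,R]\to[c_0,c_1]$ such that

- if $s\le\tau-\delta$, then $K^+(s)\le c_0+\eta$ and $K^-(s)\ge c_1-\eta$;
- if $s\ge\tau+\delta$, then $K^+(s)\ge c_1-\eta$ and $K^-(s)\le c_0+\eta$.

PROOF: Since $G'(c)>1$ and $G$ maps $[0,R]$ into itself, it has nearest fixed points $c_0<c<c_1$ on the two sides of $c$. With $n$ copies of $s$, form

$$\tilde G(s)=L(G(s),s,\dots,s)=s+\psi_n(G(s)-s),\qquad\psi_n(d)=\frac{de^d}{n+e^d}.$$

As $\psi_n'\to0$ uniformly on $[-R,R]$, the tree $\tilde G$ is increasing for large $n$. Moreover, $\tilde G(s)-s$ has the sign of $G(s)-s$. Its iterates therefore preserve $[c_0,c_1]$. They converge to $c_0$ uniformly on compact subsets of $[c_0,c)$, and to $c_1$ uniformly on compact subsets of $(c,c_1]$.

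Choose $\theta>0$ so small that $[c-\theta R,c+\theta R]$ and its image under $H$ lie in $[c_0,c_1]$, with $H$ strictly decreasing on the former interval. For large $j$, take

$$K^+(s)=\tilde G^{\,j}\big(c+\theta(s-\tau)\big),\qquad K^-(s)=\tilde G^{\,j}\big(H(c+\theta(s-\tau))\big).$$

Q.E.D.

**Theorem 4.** For every $\nu>\kappa$ there are $N$ and $\beta_0<1$ such that, for each fixed $\beta\in[\beta_0,1)$, the following task is PPAD-hard. Given a simple problem with $N$ actions, find $u$ with values in $[0,1]$ and

$$\|Tu-u\|\le\frac{(1-\beta)^2}{\nu(1+\nu)}.\tag{19}$$

PROOF: Work in scaled units with $R=\nu$. By eq(3), the symmetric tree $J(s,t)=L(s/R,t/R)$ is strictly increasing in both arguments. Choose $\eta>0$ so small that $18\eta\le c_1-c_0$ and

$$J(c_0+3\eta,\,c_0+3\eta)<J\big(c_1-3\eta,\,\max\{c_0-\eta,0\}\big).\tag{20}$$

We use three trees from Lemma 6, all with tolerance $\eta$. For a NOR output, use $K^-\circ J$, with $[\tau-\delta,\tau+\delta]$ lying between the two sides of eq(20). For the two PURIFY outputs, use $K^+$ with $\delta=(c_1-c_0)/6$ and thresholds $(2c_0+c_1)/3$ and $(c_0+2c_1)/3$. Apply Lemma 5 to these trees, and choose $\beta_0$ with $C(1-\beta_0)\le\eta$.

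Given a circuit, create one module for each node, according to its role as an output. Identify its exits with the entries of the modules for the gate's inputs. The modules have fixed size, so this produces a simple problem in polynomial time.

Let $u$ satisfy eq(19), and let $V$ be its scaled state values. The scaled residual of $u$ is at most $(1-\beta)^2/(1+R)$. The Lipschitz bound on $L$ then shows that $V$ satisfies eq(14) to within $(1-\beta)^2$. Each entry value is thus within $\eta$ of its tree, evaluated at the entry values of its inputs. In particular, each is at least $\max\{c_0-\eta,0\}$.

Compute each entry value $V$ to a fixed accuracy, and label its node so that

$$V\le c_0+2\eta\ \Rightarrow\ \text{label }0\ \Rightarrow\ V\le c_0+3\eta,$$

$$V\ge c_1-2\eta\ \Rightarrow\ \text{label }1\ \Rightarrow\ V\ge c_1-3\eta.$$

Give all other nodes the label $\perp$.

Consider a NOR gate. If both inputs are labeled $0$, then $J\le\tau-\delta$, so the output value is at least $c_1-2\eta$. If either is labeled $1$, then $J\ge\tau+\delta$, so the output value is at most $c_0+2\eta$.

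Consider a PURIFY gate. An input labeled $0$ is at least $\delta$ below both thresholds, and one labeled $1$ is at least $\delta$ above both. In these cases both outputs copy the label. Any input value is at distance at least $\delta$ from one of the thresholds, so the corresponding output is labeled $0$ or $1$.

The labels therefore solve the circuit. Q.E.D.

## 7. Implications.

The threshold has a behavioral meaning. Offer the DM a choice between her best reward forever and her worst reward forever. She takes the former with probability $1/(1+e^{-R})$. If this probability is at most $1/(1+e^{-\kappa})\approx0.959$, the model makes a unique prediction in every environment with that range of rewards. If she is any more reliable, some such environments require a rule for selecting among solutions.

The results also settle, in the worst case, Stahl's doubt about iterative methods. For $R\le\kappa$, the number of iterations needed for a given accuracy has a bound that does not depend on the numbers of states and actions. For $R>\kappa$, no polynomial-time method achieves eq(19) on the problems of Theorem 4, unless all of PPAD can be solved in polynomial time. Ordinary value iteration solves the exact Bellman equation of those same problems to any fixed accuracy in a fixed number of iterations. Anticipating one's own errors is thus, under that complexity assumption, harder than optimizing. A similar coincidence of uniqueness and computational thresholds is known for the hard-core model of statistical physics (Weitz, 2006; Sly, 2010).

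## 8. Conclusion.

A bound $R$ on precision times reward range guarantees a unique logistic solution in all discounted problems if and only if $R\le\kappa$. Above this constant, simple problems already exhibit multiplicity, cycles and PPAD-hardness. With a continuum of actions, further precision need not remove the multiplicity.

The constant is a worst case over discount factors and numbers of actions. Our examples choose both as functions of $R$, and Lemma 4 gives no bound on their size. We have not determined the critical precision when either is held fixed.
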